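# AUDITING BEST-OF-k WITH PREFERENCES: MINIMAX COMPARISON COMPLEXITY OF WIN-RATE TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trusted feedback on a language model often takes the form of a preference between two responses. The object to audit is then a table: the probability that best-of-$k$ beats best-of-$\ell$, for all $k,\ell\le L$. We determine the cost of this table. Every input has its own unknown, unbounded Bradley–Terry utilities, with noiseless rankings included as limits. If an audit may show at most $m$ responses per input, the minimax expected number of comparisons for uniform error $\varepsilon$ at confidence $1-\delta$ is

$$\Theta\Big(\varepsilon^{-2}\log L\,\Big(1+\frac{\log L}{m}\Big)\big[\log\log L+\log(1/\delta)\big]\Big).$$

With about $\log L$ responses per input, the whole table therefore has the same order of cost as one quality curve under scalar labels. This is less than the cost of sorting those responses. Our main tool uses $O(n)$ noisy comparisons among $n$ items to simulate, exactly, a comparison of most pairs under any prescribed weighting. The lower bound holds even for audits that can observe utilities directly. The same arguments give the rate $\Theta(\varepsilon^{-2}n\log(n/\delta))$ for all win rates among $n$ fixed systems.

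## 1 INTRODUCTION

A best-of-$k$ system lets a judge pick one of $k$ responses. Anonymous (2026) showed that its quality at every budget $k\le L$ can be audited with $\Theta(\varepsilon^{-2}\log L[\log\log L+\log(1/\delta)])$ trusted labels. Each of those labels grades a single response.

For open-ended tasks, raters are commonly asked which of two responses is better. Comparing every budget against a fixed reference gives a curve again. That curve does not say whether users would prefer best-of-64 to the best-of-8 system it replaces. Budgets can even beat one another in a cycle, although preferences on each input are transitive (Section 2.2). Head-to-head decisions require the *win-rate table*.

Winners occupy about $\log L$ scales of the judge's ranking, so the table involves about $\log^2L$ pairs of scales. Preferences on one input are related, and an audit can exploit this by sorting one response from each scale. Sorting still takes about $\log\log L$ comparisons per response, whereas grading takes one label. We therefore ask: *How many preferences does the full table require, and can they be as economical as grades?*

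### 1.1 CONTRIBUTIONS

**Minimax comparison complexity.** We give matching bounds in $L$, $\varepsilon$, $\delta$, and the number $m$ of responses shown per input (Theorem 2). The cost falls as $1/m$ until $m$ reaches order $\log L$, where it meets the scalar-label rate.

**Exact simulation at linear cost.** For any weights on the pairs of $n$ items, $O(n)$ comparisons resolve all but a small fraction of the weight (Lemma 3). Each resolved pair has exactly the law of a direct comparison. No utility is estimated.

**Sources of the saving.** Access to exact utilities does not improve the rate. Nonadaptive audits pay $\log^2L$ for every $m$, as do audits of unrestricted preference matrices (Proposition 7).

### 1.2 RELATED WORK

**Audits with scalar labels.** Anonymous (2026) supplies our pool model and the use of separated rank scales in lower bounds. Fitas (2026) and Liu et al. (2026) characterize per-budget squared error. Sarkar & Baichoo (2026) study simultaneous bands while also counting generated answers and visits to inputs. These results concern curves of individual outcomes. Our target depends on the joint law of two responses to one input.

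**Sorting and preference estimation.** The closest precedent for Lemma 3 is the local sorting algorithm of Goddard et al. (1993). It orients the $E$ edges of a graph with $O(n\log(2+E/n))$ noiseless comparisons. We borrow the idea of recursing on sampled pivots, and extend the guarantee to weighted pairs and noisy answers.

Ailon (2008) showed that QuickSort preserves Bradley–Terry pairwise probabilities. Running it on every input estimates all win rates among $n$ systems with $O(\varepsilon^{-2}n\log n\log(n/\delta))$ comparisons. Corollary 8 removes the factor $\log n$ and is optimal. Falahatgar et al. (2018) estimate a single stochastically transitive matrix, but transitivity can fail after averaging over inputs. Aiyer & Shao (2026) allow heterogeneous utilities and rank by their averages, which is a different target.

**Statistical tools.** We use randomized truncation (Rhee & Glynn, 2015), as do Aiyer & Shao (2026). Steering queries by exponential weights follows Okoroafor et al. (2023). The lower bound combines perturbations of single majority margins, in the spirit of McGarvey (1953), with the difficulty of finding every marked item under noise (Feige et al., 1994).

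## 2 WIN-RATE TABLES AND AUDIT OBJECTIVES

### 2.1 POOLS, POSITIONS, AND PREFERENCES

A pool consists of $L$ responses to an input. We number their *positions* from $s=1$, the judge's favorite, to $s=L$. The winner of a uniform $k$-subset has position $s$ with probability

$$a_{ks}=\binom{L-s}{k-1}\Big/\binom Lk .$$

Each pool has a hidden matrix $P$, where $P_{ss'}$ is the probability that response $s$ is preferred to $s'$. We call $P$ *admissible* if

$$P_{ss'}=\frac{e^{u_s}}{e^{u_s}+e^{u_{s'}}}$$

for some $u\in\mathbb R^L$, or if it is an entrywise limit of such matrices. The limits include every strict ranking, as well as rankings whose ties are decided by coin flips. Utilities need not be related to the judge's order.

We use two properties. The first is the product rule (Luce, 1959):

$$P_{xz}P_{zz'}P_{z'y}\,P_{yx}=P_{zx}P_{z'z}P_{yz'}\,P_{xy}.\tag{1}$$

The second is that some linear order satisfies

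$$x\succeq y\ \Longrightarrow\ P_{xy}\ge 1/2.\tag{2}$$

Both are immediate for finite utilities. They pass to limits, in the case of (2) along a subsequence with a fixed order.

The matrices of different pools are iid from an arbitrary unknown law on admissible matrices. The *win-rate table* is

$$W_{k\ell}=\sum_{s,s'}a_{ks}a_{\ell s'}\,\mathbb EP_{ss'} .\tag{3}$$

It compares the winners of two independently drawn subsets of a pool, counting identical winners as a tie.

### 2.2 USING A TABLE TO CHOOSE THE CANDIDATE BUDGET

Let $L=3$. Give the rankings $1\succ2\succ3$, $2\succ3\succ1$, and $3\succ1\succ2$ probabilities $.35$, $.40$, and $.25$. Then

$$W_{21}=\tfrac12+\tfrac1{180},\qquad W_{32}=\tfrac12+\tfrac1{30},\qquad W_{13}=\tfrac12+\tfrac1{60}.$$

Each added candidate wins head to head, yet best-of-3 loses to best-of-1.

A table still supports a decision. Suppose $\|\widehat W-W\|_\infty\le\varepsilon$. Replacing $\widehat W_{k\ell}$ by $(\widehat W_{k\ell}+1-\widehat W_{\ell k})/2$ preserves this bound and defines a symmetric game of value $1/2$. An optimal mixture of budgets in that game has true win rate at least $1/2-\varepsilon$ against every budget. It is an approximate von Neumann winner (Dudík et al., 2015).

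### 2.3 QUERY ACCESS AND MINIMAX COMPARISON COST

A query names a pool and two positions $s,s'$. It returns $+1$ with probability $P_{ss'}$ and $-1$ otherwise, using fresh randomness given $P$. An audit may open new pools, revisit old ones, and stop adaptively. Its *reading limit* $m\ge2$ bounds the number of distinct responses queried in any one pool. Taking $m=L$ removes the restriction.

**Definition 1 (Minimax comparison cost).** An audit is *accurate* if, under every law on admissible matrices, it stops almost surely and satisfies $\mathbb P\{\|\widehat W-W\|_\infty\le\varepsilon\}\ge1-\delta$. Let $T^*(L,m,\varepsilon,\delta)$ be the infimum of the worst-case expected number of queries over accurate audits with reading limit $m$.

## 3 COMPARISON ALLOCATION AND MINIMAX GUARANTEES

### 3.1 SHARED COMPARISONS AND ESTIMATION

A *verdict* on an ordered pair $(x,y)$ is a random variable $A\in\{-1,0,1\}$. The pair is *resolved* if $A\ne0$. For a fixed matrix $P$, the verdict is *fair* if

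$$\mathbb P(A=1)=P_{xy}\,\mathbb P(A\ne0).\tag{4}$$

Take independent fair verdicts along a path $x,z,z',y$. Report their common sign if all three agree, and zero otherwise. By (1), the result is fair for $(x,y)$. Algorithm 1 chooses paths whose outer edges are shared by many pairs and whose middle edges lie in a small set.

**Algorithm 1: Resolve$(V,p)$**

*Input:* items $V$ and nonnegative weights $p$ on $V^2$.

Put $K=2^{16}$ and perform the following pass $K/2$ times. Return each pair's first nonzero verdict, or zero if it has none.

1. Remove the weight of resolved pairs, and stop if no weight remains. Otherwise normalize $p$. Write $p(y\mid x)$ and $\bar p(x\mid y)$ for its conditional laws, chosen arbitrarily where undefined.
2. Call $(x,y)$ *heavy* if $p(y\mid x)>1/K$, and *light* otherwise. Compare each heavy pair directly.
3. Draw iid $\mathrm{Exp}(1)$ clocks $(\xi_z)_{z\in V}$ and independent items $x'(y)\sim\bar p(\cdot\mid y)$. Define a sample and two pivots by
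$$S=\{z:\xi_z\le1/K\},\qquad z(x)=\arg\min_z\frac{\xi_z}{p(z\mid x)},\qquad z'(y)=z(x'(y)).$$
4. Compare $(x,z(x))$ for each $x$. Using separate queries, compare $(z'(y),y)$ for each $y$.
5. Call a light pair *routed* if $z(x),z'(y)\in S$. Form weights on $S^2$ by sending each routed pair's weight to $(z(x),z'(y))$, and call Resolve on $S$. If $S=V$, compare all pairs directly instead.
6. Give each routed pair the verdict of the path $x,z(x),z'(y),y$. Give other light pairs zero.

Whether a pair is resolved depends on the pool, so discarding zeros would bias a win rate. Algorithm 2 controls this bias by occasionally running further rounds. It also shifts weight toward targets that have been slow to resolve.

Its input is a set $V$ of *slots* and a finite set of targets $\omega$. Each target has a pair of slots $(x_\omega,y_\omega)$ and a weight $\pi_\omega>0$. In every pool, a fixed random rule fills the slots with responses and supplies observed multipliers $f_\omega\in[0,1]$. Two slots may hold the same response, and the matrix on slots is still admissible. The quantities to estimate are

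$$v_\omega=\mathbb E\big[f_\omega(2P_{x_\omega y_\omega}-1)\big].$$

**Algorithm 2: Estimation across pools**

*Input:* slots, targets, a number of pools $N$, and an integer $h\ge0$.

Put $\lambda=2^{-h-2}$ and $Q_\omega=0$. For each of $N$ fresh pools:

1. Fill the slots. Set $p_\omega\propto\pi_\omega e^{Q_\omega}$ with total mass one, and give each pair of slots the total weight of its targets.
2. Independently draw $H\in\{0,\dots,h\}$ with $\mathbb P(H\ge j)=2^{-j}$. In rounds $0,\dots,H$, call Resolve with the weights restricted to unresolved pairs.
3. If the pair of $\omega$ is first resolved in round $j$, with verdict $A$, set $X_\omega=2^jf_\omega A$ and $Z_\omega=4^j$. If it remains unresolved, set $X_\omega=0$ and $Z_\omega=4^H$.
4. Add $8\lambda^2Z_\omega$ to $Q_\omega$.

Return the average $\widehat v_\omega$ of $X_\omega$ over the pools.

### 3.2 MINIMAX COMPARISON COMPLEXITY

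**Theorem 2 (Minimax comparison complexity).** *For all integers $L,m\ge2$, $0<\varepsilon\le1/100$, and $0<\delta\le1/8$,*

$$T^*(L,m,\varepsilon,\delta)=\Theta\left(\frac{\log L}{\varepsilon^2}\Big(1+\frac{\log L}{m}\Big)\big[\log\log L+\log(1/\delta)\big]\right),\tag{5}$$

*with universal constants. One audit attains this rate while also using the minimax order of pools,*

$$\Theta\left(\varepsilon^{-2}\Big(1+\frac{\log L}{m}\Big)^2\big[\log\log L+\log(1/\delta)\big]\right).$$

The theorem follows by combining Theorems 5 and 6.

### 3.3 UNIFORM UPPER BOUND

**Resolve most pairs in one pool.** A random neighbor of $x$ has a constant chance of lying between $x$ and another random neighbor. Using this twice makes a constant fraction of the paths in Algorithm 1 monotone. That fraction does not depend on $K$, while the recursive problem shrinks by a factor of $K$.

**Lemma 3 (Fair verdicts at linear cost).** *There is a universal $C_0$ such that, for every admissible $P$ and all weights $p$, Algorithm 1 uses at most $C_0|V|$ comparisons in expectation. Every returned verdict is fair, and*

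$$\mathbb E\sum_{x,y}p_{xy}\mathbf 1\{A_{xy}=0\}\le2^{-9}\sum_{x,y}p_{xy}.$$

Verdicts on different pairs may be strongly dependent. The analysis needs only their individual fairness.

**Control all targets across pools.** Lemma 3 bounds a weighted average. The reweighting in Algorithm 2 turns this into an exponential bound.

**Lemma 4 (Exponential error bound).** *Algorithm 2 uses at most $2C_0|V|N$ comparisons in expectation, and*

$$\mathbb E\sum_\omega\pi_\omega\exp\Big(\frac{\lambda N}2|\widehat v_\omega-v_\omega|\Big)\le2e^{16\lambda^2N}\sum_\omega\pi_\omega.\tag{6}$$

**Use the shape of the selection laws.** We fill the slots from dyadic blocks of positions. Because $a_{ks}$ is nonincreasing and convex in $s$, every table entry is a combination of targets whose coefficients lie below a common envelope of mass $O(\log^2L)$. Jensen's inequality charges only the logarithm of that mass.

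**Theorem 5 (Upper bound).** *Let $I=1+\lfloor\log_2L\rfloor$ and $g=\min\{I,\lfloor m/2\rfloor\}$. For $0<\varepsilon,\delta<1$, there is an accurate audit with reading limit $m$ that uses*

$$O\Big(\frac{I^2\log(2I/\delta)}{g\,\varepsilon^2}\Big)\ \text{expected comparisons}\qquad\text{and}\qquad O\Big(\frac{I^2\log(2I/\delta)}{g^2\varepsilon^2}\Big)\ \text{pools}.$$

Appendices A and B contain the proofs.

### 3.4 ADAPTIVE LOWER BOUND

Put $J=\max\{2,1+\lfloor\log_{32}L\rfloor\}$ and $q=\lceil J/4\rceil$.

**Theorem 6 (Adaptive lower bound).** *For $\varepsilon\le1/100$ and $\delta\le1/8$, every accurate audit with reading limit $m$ has worst-case expected numbers of queries and pools at least*

$$\frac{J^2\log(q/\delta)}{40000\,\varepsilon^2\min\{m,J\}}\qquad\text{and}\qquad\frac{J^2\log(q/\delta)}{40000\,\varepsilon^2\min\{m,J\}^2},$$

*respectively. The bounds hold even if all utilities lie in $\{0,4,8\}$ and each query reveals both utilities. They also hold if every pool is a noiseless strict ranking.*

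The hard instances give each of $J$ blocks a random utility and correlate the blocks along a hidden matching. A correlation changes a win rate but leaves both marginal utility laws unchanged. It is visible only when both blocks are read in the same pool. An accurate audit must detect every edge of the matching, which produces the factor $\log q$.

**Proposition 7 (Adaptivity and structure are needed).** *In the same parameter range, $\Omega(\varepsilon^{-2}\log^2L\log(1/\delta))$ comparisons are necessary for every $m$ if either*

*(a) all queries are chosen before any answer is seen, or*

*(b) the audit must be accurate for all preference matrices with $P_{ss'}+P_{s's}=1$.*

Part (a) contrasts with scalar labels, for which the nonadaptive Envelope allocation is rate-optimal (Anonymous, 2026). Appendix C proves both lower bounds.

## 4 AUDITING A FIXED MENU OF SYSTEMS

Suppose each input has one response from each of $n\ge2$ systems, and the targets are all the win rates $\mathbb EP_{ij}$. This also describes estimating all majority margins in a population of voters.

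**Corollary 8 (Menu complexity).** *For $m\ge2$, $\varepsilon\le1/100$, and $\delta\le1/8$, the minimax expected number of comparisons is*

$$\Theta\big(\varepsilon^{-2}\,n\,(1+n/m)\log(n/\delta)\big).$$

*Proof.* For the upper bound, repeat Appendix B.2 with one system per block, one target per ordered pair, and $f_\omega=\pi_\omega=1$. Equation (6) and Markov's inequality give, with probability at least $1-\delta$,

$$\max_\omega|\widehat v_\omega-v_\omega|\le\frac{2\log(2n^2/\delta)}{\lambda N}+32\lambda.$$

For the lower bound, repeat Appendix C.2 with $J=n$ singleton blocks. The mass matrix $\alpha$ is then the identity, so (11) holds. ∎

## 5 DISCUSSION AND CONCLUSION

For auditing win rates, binary preferences are as efficient as exact utilities, up to a constant. The cost is governed by how many responses to one input may be read together. About $\log L$ are necessary and sufficient to reach the cost of a scalar quality curve.

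**Limitations and future work.** The results are theoretical, and our constant $C_0<2^{33}$ is very large. At practical sizes, one would replace Algorithm 1 by QuickSort and accept an extra factor of $O(\log(2g))$. Exact simulation relies on (1), so probit noise drawn afresh for each comparison is not covered. We count neither generation nor judge scoring.

## A ANALYSIS OF ONE POOL

We prove Lemma 3 by induction on $n=|V|$, with $C_0=K(K+3)$. The empty case is trivial. In step 5, fairness and the bound on unresolved weight hold by induction if $S\ne V$, and directly if $S=V$.

**1. Fairness.** Condition on earlier passes and on all draws in step 3. Heavy pairs and unrouted light pairs satisfy (4) immediately.

The input to the recursive call is now fixed. In particular, it does not depend on the answers in step 4. The three verdicts on a routed path $x,z,z',y$ therefore use separate randomness and are independent. If the middle verdict is nonzero with probability $\rho$, then

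$$\mathbb P(A=1)=\rho P_{xz}P_{zz'}P_{z'y},\qquad \mathbb P(A=-1)=\rho P_{zx}P_{z'z}P_{yz'}.\tag{7}$$

By (1), $\mathbb P(A=1)P_{yx}=\mathbb P(A=-1)P_{xy}$, which is equivalent to (4).

Next, consider any finite sequence of verdicts, each fair conditional on the past. Its first nonzero verdict is fair. To see this, multiply each conditional identity (4) by the indicator that all earlier verdicts vanish, take expectations, and sum. Thus the returned verdicts are fair.

**2. An ordering fact.** Let $U,U'$ be iid marked-or-unmarked points of a linear order, each marked with probability $b$. The mark may depend on the point. For any fixed point $x$,

$$\mathbb P\{\text{both are marked and $U'$ lies weakly between $x$ and $U$}\}\ge b^2/4.\tag{8}$$

Indeed, write $b=b_1+b_2$ according to whether the point is $\succeq x$ or $\prec x$. Both points are marked and on the same side with probability $b_1^2+b_2^2\ge b^2/2$. In that case at least one lies between $x$ and the other, and symmetry gives (8).

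**3. Progress in one pass.** Use the order in (2). Draw $(X,Y)$ from the current normalized weights, independently of the pass. Let $b$ be the probability that this pair is light. Given the clocks, call $(x,y)$ *good* if it is light, $z(x)\in S$, and $z(x)$ lies weakly between $x$ and $y$.

For fixed $x$, the pivot $z(x)$ has law $p(\cdot\mid x)$. It is independent of

$$\min_z\xi_z/p(z\mid x)\sim\mathrm{Exp}(1).$$

This minimum is at most one with probability greater than $1/2$. When it is at most one and $(x,z(x))$ is light, we have $z(x)\in S$.

Given $X=x$, apply (8) to the iid points $Y$ and $z(x)$, marking $y$ when $(x,y)$ is light. Averaging over $X$ with Jensen's inequality gives

$$\mathbb P\{(X,Y)\text{ is good}\}\ge b^2/8.$$

Now condition on the clocks and on $Y=y$. The items $X$ and $x'(y)$ are iid. Apply (8) with fixed point $y$ to their pivots, marking a draw $x$ when $(x,y)$ is good. By Jensen's inequality again, with probability at least $b^4/256$ both draws are marked and $z'(Y)$ lies between $Y$ and $z(X)$.

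On this event, $(X,Y)$ is routed and $X,z(X),z'(Y),Y$ is monotone. By (2) and (7), its conditional probability of resolution is at least $\rho/8$. The recursive guarantee bounds the probability of being routed with a zero middle verdict by $2^{-9}$. Including the heavy pairs, the expected resolved weight is therefore at least

$$1-b+\frac18\Big(\frac{b^4}{256}-2^{-9}\Big)\ge2^{-12}.$$

The inequality holds because its left side decreases on $[0,1]$. After $2^{15}$ passes, the expected unresolved fraction is at most $e^{-8}<2^{-9}$.

**4. Cost.** A pass uses at most $Kn$ comparisons in step 2 and $2n$ in step 4. Since $\mathbb E|S|\le n/K$, recursion costs at most $C_0n/K$ in expectation. The case $S=V$ contributes at most $n^2K^{-n}\le n$. The total is at most

$$\frac K2\Big[(K+3)n+\frac{C_0n}K\Big]=C_0n.\qquad∎$$

## B DETAILS OF THE UNIFORM UPPER BOUND

### B.1 PROOF OF LEMMA 4

A pool uses at most two rounds in expectation, which gives the cost bound. In steps 1 and 2, expectations are conditional on earlier pools.

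**1. Bias and second moments.** Imagine running all $h+1$ rounds independently of $H$, with the algorithm observing only rounds $0,\dots,H$. Let $R_\omega$ be the first round that resolves the pair of $\omega$, and let $A_\omega$ be that verdict. If there is no such round, set $R_\omega=\infty$ and $A_\omega=0$. Then

$$Z_\omega=4^{\min\{R_\omega,H\}},\qquad X_\omega^2\le Z_\omega\le4^h.$$

Averaging over $H$ gives $\mathbb EX_\omega=\mathbb E[f_\omega A_\omega]$. Given the pool and its slots, $A_\omega$ is fair by step 1 of Appendix A. Its conditional mean is thus $2P_{x_\omega y_\omega}-1$ times its conditional probability of being nonzero. Hence

$$|\mathbb EX_\omega-v_\omega|\le\mathbb P(R_\omega>h)\le2^{-h}\mathbb EZ_\omega=4\lambda\,\mathbb EZ_\omega.\tag{9}$$

The second inequality uses $Z_\omega=4^h$ on $\{R_\omega>h,\ H=h\}$.

Repeated use of Lemma 3 gives $\sum_\omega p_\omega\mathbb P(R_\omega\ge j)\le2^{-9j}$ for $j\le h$. Consequently,

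$$\sum_\omega p_\omega\mathbb EZ_\omega\le\sum_{j=0}^h4^j\,2^{-j}\,2^{-9j}\le2.\tag{10}$$

**2. An exponential inequality.** Put $x=\pm\lambda X_\omega$ and $y=\lambda^2Z_\omega$, so that $x^2\le y\le1/16$. Then $z=x-4y$ satisfies $z\ge-1/2$ and $z^2\le2x^2+32y^2\le4y$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$e^{x-8y}\le1+x-4y.$$

Taking expectations and applying (9) gives

$$\mathbb E\exp(\pm\lambda X_\omega-8\lambda^2Z_\omega)\le1\pm\lambda v_\omega\le e^{\pm\lambda v_\omega}.$$

**3. Combining the pools.** Write $\Sigma_\omega=\lambda N|\widehat v_\omega-v_\omega|$ and $\Pi=\sum_\omega\pi_\omega$. Iterating step 2 for both signs shows that the final values of $Q_\omega$ satisfy

$$\mathbb E\sum_\omega\pi_\omega e^{\Sigma_\omega-Q_\omega}\le2\Pi.$$

Each pool multiplies $\sum_\omega\pi_\omega e^{Q_\omega}$ by

$$\sum_\omega p_\omega e^{8\lambda^2Z_\omega}\le1+16\lambda^2\sum_\omega p_\omega Z_\omega,$$

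because $8\lambda^2Z_\omega\le1/2$. By (10),

$$\mathbb E\sum_\omega\pi_\omega e^{Q_\omega}\le e^{32\lambda^2N}\Pi.$$

Cauchy–Schwarz applied to $e^{\Sigma_\omega/2}=e^{(\Sigma_\omega-Q_\omega)/2}e^{Q_\omega/2}$ proves (6). ∎

### B.2 PROOF OF THEOREM 5

**1. Decompose the selection laws.** For $0\le j<I$, let

$$B_j=\{s\le L:2^j\le s<2^{j+1}\}.$$

For $t\in B_j$, define

$$(w_k(t),\bar w(t))=\begin{cases}\big(|B_j|\,a_{kt},\ 1\big),&t=\max B_j,\\[2pt] \big(|B_j|(a_{kt}-a_{k,t+1}),\ 2^{1-j}\big),&\text{otherwise.}\end{cases}$$

These coefficients are nonnegative. Telescoping gives

$$a_{ks}=\frac1{|B_j|}\sum_{t\in B_j,\ t\ge s}w_k(t)\qquad(s\in B_j).$$

Their total is $\sum_tw_k(t)=\sum_j|B_j|a_{k,2^j}$, which lies in $[1,2]$. The lower bound follows from monotonicity of $a_{ks}$. The upper bound follows from $2^{j-1}a_{k,2^j}\le\sum_{2^{j-1}<s\le2^j}a_{ks}$ for $j\ge1$.

We claim that $w_k\le\bar w$. At the end of a block, $|B_j|a_{kt}\le1$ by monotonicity. Elsewhere, put $d_t=a_{kt}-a_{k,t+1}$. This difference is zero for $k=1$ and equals $\binom{L-t-1}{k-2}/\binom Lk$ otherwise, so it is nonincreasing in $t$. Since $\sum_{t<L}td_t\le1$, we obtain $d_t\le2/t^2$. Thus $w_k(t)\le2^{1-j}$, as claimed. Also, $\sum_t\bar w(t)\le3I$.

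**2. Define the targets.** Give each block a left slot and a right slot. Fill them with independent uniform positions $S_j,S_j'\in B_j$. For $t\in B_i$ and $t'\in B_j$, the target $(t,t')$ uses the left slot of $B_i$ and the right slot of $B_j$, with

$$f_{tt'}=\mathbf 1\{S_i\le t,\ S_j'\le t'\},\qquad \pi_{tt'}=\bar w(t)\bar w(t').$$

The telescoping identity yields

$$W_{k\ell}=\frac12+\frac12\sum_{t,t'}w_k(t)w_\ell(t')\,v_{tt'}.$$

Define $\widehat W$ by substituting $\widehat v$ for $v$.

**3. Respect the reading limit.** Divide the blocks into $G=\lceil I/g\rceil$ groups of size at most $g$. For each ordered pair of groups, run Algorithm 2 on fresh pools. Use the left slots of the first group, the right slots of the second, and the targets between them. Every target belongs to exactly one run, and each pool shows at most $2g\le m$ responses.

Choose $h$ so that $\varepsilon/256<\lambda\le\varepsilon/128$, and put

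$$\Lambda=\log(18I^2/\delta),\qquad N=\lceil8\Lambda/(\lambda\varepsilon)\rceil.$$

The audit uses $G^2N$ pools and at most $4C_0gG^2N$ expected comparisons. Since $G\le2I/g$, these have the stated orders.

**4. Bound every entry.** Sum (6) over the runs. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t,t'}\pi_{tt'}\,e^{\lambda N|\widehat v_{tt'}-v_{tt'}|/2}\le e^{\Lambda+16\lambda^2N}.$$

For any $k,\ell$, the measure $w_k\otimes w_\ell$ has mass in $[1,4]$. Its normalization is therefore bounded pointwise by $\pi$. Jensen's inequality gives, on the same event,

$$|\widehat W_{k\ell}-W_{k\ell}|\le\frac12\cdot4\cdot\frac{2(\Lambda+16\lambda^2N)}{\lambda N}=\frac{4\Lambda}{\lambda N}+64\lambda\le\varepsilon.\qquad∎$$

## C DETAILS OF THE LOWER BOUNDS

We may assume that the audit has finite expected cost in the resource being bounded.

### C.1 SEPARATED BLOCKS

Let $\mathcal B_0=\{1\}$ and $\mathcal B_i=\{s:32^{i-1}<s\le32^i\}$ for $1\le i<J$, except that the last block ends at $L$. These blocks partition the positions. Put $\alpha_{ki}=\sum_{s\in\mathcal B_i}a_{ks}$. For an edge $e=(i,j)$ with $i<j$, define

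$$D^e_{k\ell}=\alpha_{ki}\alpha_{\ell j}-\alpha_{kj}\alpha_{\ell i}.$$

Raising the mean preference for block $i$ over block $j$ by $\Delta$ adds $\Delta D^e$ to the table. We claim that

$$\|D^e\|_\infty\ge\tfrac12,\qquad \|D^e-D^{e'}\|_\infty\ge\tfrac7{16}\quad\text{for vertex-disjoint }e,e'.\tag{11}$$

If $L<32$, there is only one edge, and $D^e_{L1}=1-1/L\ge1/2$.

Otherwise take $k_0=L$ and $k_i=\lceil2L/32^i\rceil\le3L/32^i$ for $i\ge1$. A uniform $k$-subset meets the first $t$ positions with probability at most $kt/L$. It misses them with probability at most $e^{-kt/L}$. Hence

$$\alpha_{k_i,i}\ge1-3/32-e^{-2}>3/4.$$

At the entry $(k_i,k_j)$, we get $D^e\ge9/16-1/16$ and $|D^{e'}|\le1/16$. This proves (11).

### C.2 PROOF OF THEOREM 6

**1. Hard instances.** Put $\gamma=50\varepsilon\le1/2$. Let $\psi$ take the values $0,1,-1$ on the residues $0,1,2$ modulo three. For a matching $M$ on the blocks, draw the levels $U\in\{0,1,2\}^J$ of each pool with probability

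$$3^{-J}\prod_{(i,j)\in M}\big[1+\gamma\psi(U_i-U_j)\big].$$

Give every response in block $i$ utility $4U_i$.

Each level is uniform, and two distinct blocks not joined in $M$ have independent levels. Their mean preference is $1/2$, as is the preference within a block. For $(i,j)\in M$, summing over the nine pairs of levels gives mean preference $1/2+\Delta$, where

$$\Delta=\frac\gamma9\,(2\tanh2-\tanh4)>5\varepsilon.$$

The table is therefore $W^M=\frac12+\Delta\sum_{e\in M}D^e$.

For strict rankings, order the responses by level and break ties with independent continuous keys. The same formula holds with $\Delta=\gamma/9>5\varepsilon$.

In either case, strengthen the oracle to reveal the levels of both queried responses. The audit can simulate the original answers from these levels and its own randomness. Let $\mathbb P_M$ denote the law of its stopped transcript.

**2. Information available.** Let $e=(i,j)$ be vertex-disjoint from $M$. Write $N_e$ for the number of pools in which both of its blocks are read.

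A newly revealed level has the same conditional law under $M$ and $M+e$, unless it is the second of $U_i,U_j$ revealed in its pool. In that case, the two laws are uniform and a permutation of $(1,1+\gamma,1-\gamma)/3$. Their divergence is $-\frac13\log(1-\gamma^2)\le\gamma^2/2$. The log likelihood increments are bounded, so the chain rule applies at the stopping time:

$$\mathrm{KL}(\mathbb P_M\|\mathbb P_{M+e})\le\frac{\gamma^2}2\,\mathbb E_MN_e.\tag{12}$$

**3. Information required.** Let $\mathcal A_M=\{\|\widehat W-W^M\|_\infty\le\varepsilon\}$, and fix a matching $M'$ of size $q$. Since $7\Delta/16>2\varepsilon$, (11) shows that $\mathcal A_{M'}$ and the events $\mathcal A_{M'-e}$, for $e\in M'$, are pairwise disjoint. Accuracy under $M'$ implies

$$\sum_{e\in M'}\mathbb P_{M'}(\mathcal A_{M'-e})\le\delta.$$

Accuracy under $M'-e$ and data processing give

$$\mathrm{KL}(\mathbb P_{M'-e}\|\mathbb P_{M'})\ge(1-\delta)\log\frac1{\mathbb P_{M'}(\mathcal A_{M'-e})}-\log2.$$

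By Jensen's inequality, the average of these divergences over $e\in M'$ is at least

$$\tfrac78\log(q/\delta)-\log2\ge\tfrac12\log(q/\delta).\tag{13}$$

**4. Count the resources.** Choose $M'$ uniformly among matchings of size $q$, and choose $e$ uniformly from $M'$. Given $M=M'-e$, the edge $e$ is uniform over $\binom{J-2q+2}2\ge J^2/16$ possibilities. Averaging (12) and comparing with (13), we find a matching $M$ with

$$\mathbb E_M\sum_eN_e\ge\frac{J^2\log(q/\delta)}{16\gamma^2}=\frac{J^2\log(q/\delta)}{40000\,\varepsilon^2}.$$

A pool in which $t$ blocks are read contributes $\binom t2$ to this sum. It has $t\le\min\{m,J\}$ and receives at least $t/2$ queries. Its contribution is thus at most $\min\{m,J\}$ times its number of queries, and also at most $\min\{m,J\}^2$. Both bounds follow. ∎

### C.3 PROOF OF PROPOSITION 7

For $e=(i,j)$, let $n_e$ count the comparisons between $\mathcal B_i$ and $\mathcal B_j$.

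For (a), make each of these two blocks a tied tier, and place all other responses in a lower tier. Compare the two laws under which block $i$ is on top with probability $1/2$ or $1/2+6\varepsilon$. Only the comparisons counted by $n_e$ depend on which block is on top.

For (b), compare $P\equiv1/2$ with the matrix that raises the preference for block $i$ over block $j$ to $1/2+6\varepsilon$.

In both cases, the tables differ by at least $3\varepsilon$ in some entry, by (11). Accuracy requires transcript divergence $\Omega(\log(1/\delta))$. The chain rule bounds this divergence by $O(\varepsilon^2)\,\mathbb En_e$, with the expectation taken under the first law. Hence $\mathbb En_e=\Omega(\varepsilon^{-2}\log(1/\delta))$.

In (a), this expectation does not depend on the instance. In (b), the first law is the same for every $e$. Summing over the $\binom J2$ edges completes the proof. ∎
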